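# Randomization tests for equality of spectral densities under optimal moment and memory conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jentsch and Pauly (2015) calibrate an $L_2$-test for equality of several spectral density matrices by permuting periodograms at each frequency. Their conditional central limit theorem requires summable cumulants up to order 32 and a bandwidth between $n^{-1/2}$ and $n^{-2/9}$. We prove it for possibly nonlinear processes with two moments whose martingale projections have norms in $\ell^{8/7}$, and for every data-driven bandwidth with $h\to0$ and $nh\to\infty$. The exponent $8/7$ is optimal. For linear processes with four moments, we show that randomization reproduces the null distribution even after asymptotic normality has failed, up to memory parameter $1/4$ and no further. We also determine the limiting level of the permutation test for any number of series.

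## 1. Introduction and motivation

Two stationary time series have the same second order structure exactly when their spectral densities $f_X$ and $f_Y$ agree. A nonparametric way to check this is to smooth both periodograms with a bandwidth $h$ and to reject for large values of $\int(\hat f_X-\hat f_Y)^2$. Eichler [4] and Dette and Paparoditis [2] proved asymptotic normality of such statistics. The normal approximation is poor at usual sample sizes, so critical values are obtained by resampling.

The simplest scheme goes back to Diggle and Fisher [3]: at each Fourier frequency, exchange the periodogram ordinates of the series at random. Jentsch and Pauly [8] gave its first mathematical analysis, for $q$ possibly dependent series of dimension $p$. Their main result (Theorem 3.1 there) is a conditional central limit theorem for the randomized statistic. It assumes weighted summability of the cumulants up to order 32 and a deterministic bandwidth with $nh^2\to\infty$ and $nh^{9/2}\to0$. Exactness of the tests is deduced under cumulant conditions of all orders, or for short-memory linear processes with 32 moments. The authors note that this excludes the rate $h\approx n^{-1/5}$ and the GARCH and random coefficient models in their simulations. They suggest physical dependence conditions as a possible remedy.

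Later work has gone in other directions. Leucht et al. [9] develop a frequency domain bootstrap for functional time series. Their null limit is derived for short-memory Gaussian linear processes and $h\sim n^{-\nu}$, $1/4<\nu<1/2$. Nadin et al. [12] give a minimax rate-optimal test for independent Gaussian series with Hölder spectral densities. We know of no weakening of the conditions of [8] for the randomization statistic.

This paper has three main results.

1. The conditional central limit theorem holds with **two moments**, a dependence condition that allows long memory, and any data-driven bandwidth with $h\to0$ and $nh\to\infty$ (Theorem 2.1). Two moments are needed to state the hypothesis, and the exponent in the dependence condition cannot be increased.
2. For linear processes with four moments, randomization gives an asymptotically exact test **whether or not the statistic is asymptotically normal** (Theorem 3.1). For fractional noise with memory parameter $\delta$, normality fails when $1/8<\delta<1/4$. Randomization reproduces the null distribution precisely when $\delta\le1/4$.
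3. In the normal regime, the unstudentized permutation test is either exact or liberal, and an explicit criterion decides which (Theorem 3.2). For scalar series it is exact if and only if all cross-spectra have the same modulus. In [8] this equivalence was obtained for $q=3$, and an extension to general $q$ was considered out of reach. Using signs instead of permutations removes the restriction.

The main tool for Theorem 2.1 is to view the whole Fourier transform as one martingale with values in $L^8$. This bounds empirical eighth moments by second moments of the process. The projection method is due to Hannan [6], was applied to Fourier transforms by Peligrad and Wu [13], and is combined here with an inequality of Pinelis [14]. Theorem 3.1 uses Bartlett's approximation of the periodogram (see, e.g., [5]) and the invariance principle of [16, 11]. Wang and Xu [17] showed that sign randomization can track non-normal limits of quadratic statistics of independent high-dimensional data. Theorem 3.2 is a spectral analogue of the sphericity theory of Box [1] and Huynh and Feldt [7].

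Section 1.1 defines the statistics. Section 2 treats the randomization distribution and Section 3 the tests. Section 4 lists what remains open, and Section 5 contains all proofs.

### 1.1. Notation and formulation of the problem

Let $(X_t,t\in\mathbb Z)$ be a centered, strictly stationary process in $\mathbb R^d$, where $d=pq$ and $q\ge2$. Its autocovariances are $\boldsymbol\Gamma(u)=EX_uX_0^T=\int_{-\pi}^\pi e^{\mathrm iu\omega}\mathbf f(\omega)\,d\omega$. We divide $\mathbf f$ into $p\times p$ blocks $\mathbf F_{rs}$ and test
$$H_0:\ \mathbf F_{11}=\dots=\mathbf F_{qq}\quad\text{almost everywhere}$$
against its complement $H_1$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the Frobenius (Hilbert–Schmidt) norm, and $^H$ for the conjugate transpose. Put
$$\omega_k=\frac{2\pi k}n,\qquad J_k=\frac1{\sqrt{2\pi n}}\sum_{t=1}^nX_te^{-\mathrm it\omega_k},\qquad \mathcal I=\{k\in\mathbb Z:-n/2<k\le n/2\}.$$
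Unless stated otherwise, $k$ and $l$ range over $\mathcal I$, and frequency integrals are over $[-\pi,\pi]$.

Let $\mathbb H$ be the real space of $q$-tuples of Hermitian $p\times p$ matrices with sum zero, with $\langle A,B\rangle=\sum_r\operatorname{tr}(A_rB_r)$. For $z=(z_1,\dots,z_q)\in\mathbb C^d$ let
$$D(z)=\Big(z_rz_r^H-\frac1q\sum_{s=1}^qz_sz_s^H\Big)_{r\le q}\in\mathbb H .$$
Thus $D_k=D(J_k)$ collects the deviations of the $q$ periodograms from their mean. For a kernel $K$, put $\kappa_k(\omega)=n^{-1/2}h^{-3/4}K((\omega-\omega_k)/h)$ and $a_{kl}=\int\kappa_k\kappa_l$. The statistic of [8] is
$$T_n=\int\Big|\sum_k\kappa_k(\omega)D_k\Big|^2d\omega=\sum_{k,l}a_{kl}\langle D_k,D_l\rangle .$$

We consider two groups $G$ acting on $\mathbb H$. In the *permutation scheme* of [8], $G$ permutes the $q$ components. In the *sign scheme*, $G=\{\pm1\}$. They coincide for $q=2$ [8, Remark 3.3]. Let $g_0,g_1,\dots$ be independent, uniform on $G$ and independent of the data, and set
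$$T_n^*=\sum_{k,l}a_{kl}\langle g_{|k|}D_k,\,g_{|l|}D_l\rangle .$$
We write $P^*$ and $E^*$ for probability and expectation given the data. Both groups act orthogonally and average to zero. Hence
$$m_n:=E^*T_n^*=\sum_{|k|=|l|}a_{kl}\langle D_k,D_l\rangle .$$
Finally, put $U_n=T_n-m_n$ and $U_n^*=T_n^*-m_n$.

## 2. The randomization statistic

### 2.1. Assumptions

Let $(\varepsilon_t)$ be a stationary ergodic sequence, $\mathcal F_s=\sigma(\varepsilon_t,t\le s)$ and $P_s=E(\cdot\mid\mathcal F_s)-E(\cdot\mid\mathcal F_{s-1})$. Call $(X_t)$ *regular* if $X_t$ is a fixed measurable function of $(\varepsilon_{t+j})_{j\in\mathbb Z}$, $E|X_0|^2<\infty$ and $E(X_0\mid\bigcap_s\mathcal F_s)=0$. Then $X_t=\sum_sP_sX_t$ in $L^2$. Put
$$\theta_j=(E|P_0X_j|^2)^{1/2},\qquad j\in\mathbb Z .$$

**Assumption 2.1.** One of the following holds.

(a) The process is regular and $\sum_j\theta_j^{8/7}<\infty$.

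(b) The process has eight moments, and its joint cumulants of orders $2,\dots,8$ are absolutely summable over the lags.

Part (a) is the main case. For causal functions of i.i.d. variables, $\theta_j$ is at most the $L^2$ physical dependence coefficient of Wu [18]. For ergodic martingale differences, $\theta_j=0$ when $j\ne0$. This covers the GARCH and random coefficient models simulated in [8]. For fractional noise, $\theta_j\sim cj^{\delta-1}$, so (a) means $\delta<1/8$. Part (b) is included so that every process admitted in [8, Theorem 3.1] is covered.

**Assumption 2.2.**

(i) $K$ is bounded, symmetric, nonnegative and supported in $[-\pi,\pi]$, with $\int K=2\pi$.

(ii) The bandwidth $h$ is a positive function of $n$ and the data, with $h\to0$ and $nh\to\infty$ in probability. The same $h$ is used in $T_n$ and $T_n^*$.

We write $L=K*K$ and $B_K=\pi^{-2}\int_{\mathbb R}L^2$.

### 2.2. Asymptotic results for $T_n^*$

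For a nonnegative definite matrix $\mathbf f$, let $Z$ be circular complex normal with covariance $\mathbf f$. Define the operator $\mathcal M(\mathbf f)$ on $\mathbb H$, and the group average of an operator $x$, by
$$\mathcal M(\mathbf f)=E\,[D(Z)\otimes D(Z)],\qquad \mathcal Ax=\frac1{|G|}\sum_{g\in G}gxg^{-1}.$$
The map $\mathcal M$ is a homogeneous quadratic polynomial. Put $M(\omega)=\mathcal M(\mathbf f(\omega))$.

**Theorem 2.1 (Asymptotic distribution of $T_n^*$).** *Let Assumptions 2.1 and 2.2 hold. For both schemes, under $H_0$ as well as under $H_1$, the conditional law of $T_n^*-m_n$ converges weakly in probability to $\mathcal N(0,\tau^{*2})$, where*
$$\tau^{*2}=B_K\int\|\mathcal AM(\omega)\|^2\,d\omega<\infty .$$

Jentsch and Pauly center at a plug-in estimate, which under their assumptions differs from $m_n$ by $o_P(1)$ [8, Section 6.2]. Their Theorem 3.1 therefore follows, with the correction in Example 2.1.

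**Remark 2.1 (Explicit variance).** Let $\mathbf C_{rs}=\operatorname{vec}\mathbf F_{rr}(\operatorname{vec}\mathbf F_{ss})^H+\overline{\mathbf F_{rs}}\otimes\mathbf F_{rs}$, with the Kronecker product. Let $\mathbf C_{\rm d}$ and $\mathbf C_{\rm o}$ be the means of these matrices over $r=s$ and over $r\ne s$. For the permutation scheme,
$$\tau^{*2}=(q-1)B_K\int\|\mathbf C_{\rm d}-\mathbf C_{\rm o}\|^2d\omega. \tag{2.1}$$

**Example 2.1 (The case $p=1$, $q=2$).** Put $A=(f_{11}-f_{22})^2$ and $B=f_{11}^2+f_{22}^2-2|f_{12}|^2$. Then $\tau^{*2}=\frac14B_K\int(A+B)^2$. The formula in [8, Example 3.1] has $A^2+B^2$ and lacks the mixed term. This term vanishes under $H_0$, so the conclusions about tests in [8] are unaffected.

## 3. The randomization tests

Fix $\alpha\in(0,1)$. Let $c_n^*$ be the conditional $(1-\alpha)$-quantile of $T_n^*$, and let $\varphi_n^*=\mathbf 1\{T_n>c_n^*\}$. Under $H_0$, put $\tau_0^2=B_K\int\|M\|^2$. This is the constant of the same name in [8].

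### 3.1. Consistency and exactness

**Proposition 3.1 (Consistency).** *Under Assumptions 2.1 and 2.2 and under $H_1$, $E\varphi_n^*\to1$ for both schemes. Here the exponent $8/7$ may be replaced by $4/3$.*

For the level, consider a linear process
$$X_t=\sum_{j\in\mathbb Z}\boldsymbol\Psi_je_{t-j},\qquad 0<\sum_j\|\boldsymbol\Psi_j\|^2<\infty, \tag{3.1}$$
where the $e_t$ are i.i.d. centered vectors with identity covariance and $E|e_0|^4<\infty$. Let $\mathbf f_k=EJ_kJ_k^H$, which is the Fejér mean of $\mathbf f$ at $\omega_k$, and let $\phi_k=\|\mathbf f_k\|$. Define
$$\Lambda_n=\Big(\sum_{|j|<n}\|\boldsymbol\Psi_j\|\Big)^2+\sum_j\min(|j|,n)\|\boldsymbol\Psi_j\|^2,\qquad \sigma_n^2=\frac1{n^2h}\sum_{|k-l|\le nh}\phi_k^2\phi_l^2 .$$
The first quantity measures memory. The second gives the scale of $U_n$ and may diverge.

**Theorem 3.1 (Exactness without a normal limit).** *Let $H_0$, (3.1) and Assumption 2.2 hold with deterministic $h$, and suppose that*
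$$\Lambda_n^2=o\big(n\sqrt h\,\sigma_n\big). \tag{3.2}$$
*Assume one of the following nondegeneracy conditions:*

*(i) $\sum_j\|\boldsymbol\Psi_j\|^{8/7}<\infty$ and $\tau_0>0$;*

*(ii) for some $\rho\in[0,1)$, the matrix $\begin{pmatrix}\rho\mathbf F_{11}&\mathbf F_{12}\\ \mathbf F_{21}&\rho\mathbf F_{22}\end{pmatrix}$ is nonnegative definite almost everywhere.*

*Then, for the sign scheme,*
$$\sup_x\big|P^*(U_n^*\le x)-P(U_n\le x)\big|\to0\quad\text{in probability}, \tag{3.3}$$
*and $E\varphi_n^*\to\alpha$. The same holds for the permutation scheme if $q=2$, or if all blocks $\mathbf F_{rs}$ with $r\ne s$ are equal. In case (i), $U_n$ converges in law to $\mathcal N(0,\tau_0^2)$.*

Condition (ii) says that the coherence of the first two series stays away from one. It holds for uncorrelated series. The condition $\sum|j|^{1/2}\|\boldsymbol\Psi_j\|<\infty$ of [8, Remark 3.2] gives $\Lambda_n=O(1)$, and (3.2) allows much more.

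**Corollary 3.1 (Long memory).** *Condition (3.2) holds for every bandwidth with $h\to0$ and $nh\to\infty$ in each of the following cases:*

*(a) $\Lambda_n=O(n^{1/4})$; in particular, $\|\boldsymbol\Psi_j\|=O(|j|^{-7/8})$.*

*(b) For some $0<\delta\le1/4$, $\|\boldsymbol\Psi_j\|=O(|j|^{\delta-1})$ and $\operatorname{tr}\mathbf f(\omega)\ge c|\omega-\lambda_0|^{-2\delta}$ near some frequency $\lambda_0$, with $c>0$.*

### 3.2. The level of the permutation test

By the *conditions of* [8] we mean the following. The joint cumulants of every order are absolutely summable with weight $1+u^2$ in each lag $u$. The kernel is as in Assumption 2.2 and Lipschitz. The bandwidth is deterministic with $nh^2\to\infty$ and $nh^{9/2}\to0$. Let $\Phi$ be the standard normal distribution function and $u_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 3.2 (Limiting level for all $p$ and $q$).** *Let $H_0$ hold, $\tau_0>0$ and $\alpha<1/2$. Assume either the conditions of [8] or those of Theorem 3.1 with (i). Then the sign test is asymptotically exact, and the permutation test satisfies*
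$$E\varphi_n^*\to1-\Phi(u_{1-\alpha}\tau^*/\tau_0)\ge\alpha .$$
*Equality holds if and only if, for almost every $\omega$, there are matrices $\mathbf S,\mathbf N_1,\dots,\mathbf N_q$ with*
$$\overline{\mathbf F_{rs}}\otimes\mathbf F_{rs}=\mathbf S+\mathbf N_r-\mathbf N_s\qquad(r\ne s). \tag{3.4}$$
*For $p=1$, this means that $|f_{rs}|$ is the same for all $r\neq s$. For $p=1$, the largest possible limiting level is $1-\Phi(u_{1-\alpha}/\sqrt{q-1})$.*

For example, with five scalar series a nominal 5% permutation test can have a limiting level above 20%.

### 3.3. Sharpness of the conditions

**Proposition 3.2.** *Let $p=1$ and $q=2$, and let the two series be independent copies of each other. Let Assumption 2.2 hold with deterministic $h$.*

*(i) For Gaussian FARIMA$(0,\delta,0)$ series with $1/8<\delta<1/4$, no centering and scaling makes the conditional law of $T_n^*$ converge to $\mathcal N(0,1)$.*

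*(ii) For the same series with $1/4<\delta<1/2$, (3.3) fails.*

*(iii) For i.i.d. symmetric series with $P(|X_{t,1}|>x)=x^{-r}$ for $x\ge1$, where $2<r<4$, we have $E\varphi_n^*\to1$ whenever $hn^{4/r-1}\to\infty$.*

For every exponent $\beta>8/7$, some $\delta$ in (i) gives $\sum\theta_j^\beta<\infty$. So $8/7$ is optimal in Theorem 2.1. By (ii), the bound $\delta\le1/4$ is optimal; this threshold is familiar from Rosenblatt [15]. By (iii), no moment of order below four suffices in Theorem 3.1.

## 4. Final remarks and outlook

The normal limit of the randomization distribution and the consistency of the test need only two moments. Control of the level for all bandwidths needs four. We have proved the latter for linear processes and deterministic bandwidths. For nonlinear processes, our level statement still rests on the unconditional limit theorem of [8]. The level under a data-driven bandwidth is not treated here, although Theorem 2.1 describes the critical value in that case.

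## 5. Proofs

The constants $c,C>0$ do not depend on $n$ or $h$. We may assume that $h$ is small and $nh$ is large. Sequences indexed by $\mathcal I$ are extended periodically, and $|x|_r=(n^{-1}\sum_k|x_k|^r)^{1/r}$. We often use
$$0\le a_{kl}\le\frac C{n\sqrt h}\mathbf 1\{|k-l|\le nh\},\qquad\sum_la_{kl}\le C\sqrt h,\qquad\sum_la_{kl}^2\le\frac Cn. \tag{5.1}$$

### 5.1. Proofs of Section 2

For a regular process, put $d_{s,j}=P_sX_{s+j}$ and $X_t^{(\ell)}=\sum_{|j|\le\ell}d_{t-j,j}$. The superscript $(\ell)$ marks objects built from this process.

**Lemma 5.1.** *Let $2\le r<\infty$ and $r'=r/(r-1)$. If $(X_t)$ is regular and $\Theta=\sum_j\theta_j^{r'}<\infty$, then*
$$E|J|_r^2\le C_{r,d}\,\Theta^{2/r'} .$$
*Moreover, $\mathbf f$ exists and $\mathbf f^{(\ell)}\to\mathbf f$ in $L^{r/2}$.*

*Proof.* We have $\sqrt{2\pi n}\,J=\sum_s\Delta_s$, where $\Delta_s(k)=\sum_{t=1}^nP_sX_te^{-\mathrm it\omega_k}$. Martingale differences with values in a real $L^r$ space satisfy
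$$E\Big|\sum_s\Delta_s\Big|_r^2\le(r-1)\sum_sE|\Delta_s|_r^2$$
[14, Section 2]. We apply this to the real and imaginary parts of each coordinate.

The Hausdorff–Young inequality on $\mathbb Z/n\mathbb Z$ gives $|\Delta_s|_r\le C(\sum_{t=1}^n|P_sX_t|^{r'})^{1/r'}$. By Minkowski's inequality in $L^{2/r'}$,
$$E|\Delta_s|_r^2\le C\Big(\sum_{t=1}^n\theta_{t-s}^{r'}\Big)^{2/r'}\le C\,\Theta^{2/r'-1}\sum_{t=1}^n\theta_{t-s}^{r'} .$$
Summing over $s$ gives $Cn\Theta^{2/r'}$, which proves the bound.

The same two inequalities on the circle show that $Y(\omega)=\sum_jd_{0,j}e^{-\mathrm ij\omega}$ converges in $L^r(d\omega;L^2(P))$. Orthogonality of the $P_s$ gives $\boldsymbol\Gamma(u)=\sum_jEd_{0,j+u}d_{0,j}^T$. Hence $\mathbf f=EYY^H/(2\pi)$. The partial sums of $Y$ give $\mathbf f^{(\ell)}$ in the same way, and the last claim follows. ∎

Let $Q_k=D_k\otimes D_k$, viewed as a step function $Q$ on the circle that equals $Q_k$ on $[\omega_k,\omega_{k+1})$. Let $S$ be translation by $2\pi/n$, and let $\bar Q_N=N^{-1}\sum_{v=0}^{N-1}S^vQ$.

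**Lemma 5.2.** *Under Assumption 2.1, $\|Q\|_{L^2}=O_P(1)$, and for every $\epsilon>0$,*
$$\lim_{N\to\infty}\limsup_{n\to\infty}P\big(\|\bar Q_N-M\|_{L^2}>\epsilon\big)=0. \tag{5.2}$$

*Proof.* Note that $\|Q\|_{L^2}\le C|J|_8^4$. For $\omega\notin\{0,\pm\pi\}$, put $k=\lfloor n\omega/2\pi\rfloor$ and $W_n(\omega)=(J_k,\dots,J_{k+N-1})$. Let $W(\omega)$ consist of $N$ independent circular normal vectors with covariance $\mathbf f(\omega)$.

*Case (b).* Cumulants of the $J_k$ of order $r=3,\dots,8$ are uniformly $O(n^{1-r/2})$. Also $EJ_kJ_l^H=\mathbf f(\omega_k)\mathbf 1\{k\equiv l\bmod n\}+o(1)$ uniformly, and $\mathbf f$ is continuous. So the moments of $W_n(\omega)$ up to order 8 are uniformly bounded and converge to those of $W(\omega)$. Therefore $E|J|_8^8=O(1)$ and $\lim_nE\|\bar Q_N-M\|_{L^2}^2\le C/N$.

*Case (a) with $X=X^{(\ell)}$.* We first show that $W_n(\omega)\to W(\omega)$ in law for all but countably many $\omega$. We have
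$$J_{k+v}=\sum_{|j|\le\ell}e^{-\mathrm ij\omega}\frac1{\sqrt{2\pi n}}\sum_{s=1}^nd_{s,j}e^{-\mathrm is\omega_{k+v}}+o_P(1).$$
The inner sums are martingales, and they satisfy the Lindeberg condition by stationarity. By the martingale central limit theorem [10], it suffices to find the limits in probability of their quadratic covariations. These are linear combinations of averages
$$n^{-1}\sum_{s=1}^nV_se^{\mathrm is\lambda_n},\qquad \lambda_n=\pm\omega_{k+v}\pm\omega_{k+v'} .$$
Here $V_s$ is a product of two coordinates of $(d_{s,j})_{|j|\le\ell}$, so it is stationary, ergodic and integrable.

If $\lambda_n=0$, the average tends to $EV_0$. Otherwise $\sum_se^{\mathrm is\lambda_n}=0$ for large $n$, and $\lambda_n\to\lambda\in\{0,\pm2\omega\}$. Truncate $V_s$ at an integer level $R$ and center it. For large $R$, this changes the average by a small amount in $L^1$, uniformly in $n$. Let $\nu_R$ be the spectral measure of the resulting sequence. By dominated convergence, the second moment of its average has upper limit at most $\nu_R(\{\lambda\})$. This is zero for $\lambda=0$ by ergodicity. It is zero for $\lambda=\pm2\omega$ and all $R$ outside a countable set of $\omega$. So these averages tend to zero, which yields the covariances of $W(\omega)$.

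Now let $\xi_n(\omega)=\|\bar Q_N(\omega)-M(\omega)\|^2$. For $R>0$,
$$\int\xi_n\le\int\min(\xi_n,R)+R^{-1}\int\xi_n^2 .$$
Since $\mathbf f^{(\ell)}$ is bounded, the expectation of the first term has limit at most $C/N$. Also $\int\xi_n^2\le C(1+|J|_{16}^{16})=O_P(1)$ by Lemma 5.1 with $r=16$. Letting $n$, $R$ and $N$ tend to infinity in this order proves (5.2).

*Case (a) in general.* Lemma 5.1 gives $|J|_8=O_P(1)$. By Hölder's inequality,
$$\|\bar Q_N-\bar Q_N^{(\ell)}\|_{L^2}\le C\,|J-J^{(\ell)}|_8\,\big(|J|_8+|J^{(\ell)}|_8\big)^3 .$$
Apply Lemma 5.1 to $X-X^{(\ell)}$, whose coefficients are $\theta_j\mathbf 1\{|j|>\ell\}$. It shows that the right side tends to zero in probability as $\ell\to\infty$, uniformly in $n$ and $N$. Finally, $\mathbf f^{(\ell)}\to\mathbf f$ in $L^4$, so $M^{(\ell)}\to M$ in $L^2$. ∎

We use the following form of the invariance principle. A family of centered random vectors is called *moment-equivalent* if $EY^4\le C(EY^2)^2$ for every real linear functional $Y$ of any one of them, with a common $C$.

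**Lemma 5.3** ([11, Theorem 3.18 and Proposition 3.16]; see also [16]). *For each $n$, let $(y_i)$ and $(y_i')$ be finite families of independent centered finite-dimensional vectors with $\operatorname{Cov}y_i=\operatorname{Cov}y_i'$, moment-equivalent uniformly in $n$. Let $V$ be a real polynomial of degree at most four that is affine in each $y_i$. Suppose that $EV(y)^2=O(1)$ and that the largest of the influences $E\operatorname{Var}(V(y)\mid y_j,j\ne i)$ tends to zero. Then the Lévy distance between the laws of $V(y)$ and $V(y')$ tends to zero.*

For a nonnegative operator $\Sigma$ of finite rank with eigenvalues $\lambda_i$, let $\chi(\Sigma)$ be the law of $\sum_i\lambda_i(Z_i^2-1)$, where the $Z_i$ are independent standard normal. By the Hoffman–Wielandt inequality, $\chi(\Sigma)$ and $\chi(\Sigma')$ can be coupled within $L^2$-distance $\sqrt2\|\Sigma-\Sigma'\|$.

**Lemma 5.4.** *For each $n$, let $\zeta_k$ be finitely many independent centered vectors in a Euclidean space, moment-equivalent uniformly in $n$. Let $\Sigma^{(k)}$ be their covariances and $\Sigma=\sum_k\Sigma^{(k)}$. If $\|\Sigma\|=O(1)$ and $\sum_k\|\Sigma^{(k)}\|^2\to0$, then the Lévy distance between $\chi(\Sigma)$ and the law of $\sum_{k\ne l}\langle\zeta_k,\zeta_l\rangle$ tends to zero.*

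*Proof.* The sum has second moment at most $2\|\Sigma\|^2$, and $\zeta_k$ has influence at most $4\|\Sigma^{(k)}\|\|\Sigma\|$. By Lemma 5.3 we may take the $\zeta_k$ to be Gaussian. The sum equals
$$\Big(\Big|\sum_k\zeta_k\Big|^2-\operatorname{tr}\Sigma\Big)-\sum_k\big(|\zeta_k|^2-\operatorname{tr}\Sigma^{(k)}\big).$$
The first term has law $\chi(\Sigma)$. The second has variance $2\sum_k\|\Sigma^{(k)}\|^2$. ∎

To apply this, define $\mathcal K_k:\mathbb H\to L^2([-\pi,\pi];\mathbb H)$ by $\mathcal K_k\xi=\kappa_k\xi+\kappa_{-k}\bar\xi$ for $0<k<n/2$, and by $\mathcal K_k\xi=\kappa_k\xi$ for $k\in\{0,n/2\}$. Since $D_{-k}=\overline{D_k}$,
$$U_n^*=\sum_{k,l\ge0,\ k\ne l}\langle\mathcal K_kg_kD_k,\mathcal K_lg_lD_l\rangle .$$
For symmetric operators $x_k$ on $\mathbb H$, put $\Sigma(x)=\sum_{k\ge0}\mathcal K_kx_k\mathcal K_k^T$. Then, by (5.1),
$$\|\Sigma(x)\|^2=\sum_{k,l\ge0}\operatorname{tr}\big(x_k\mathcal K_k^T\mathcal K_lx_l\mathcal K_l^T\mathcal K_k\big),\qquad \|\mathcal K_k^T\mathcal K_l\|\le\frac{C}{n\sqrt h}\mathbf 1\{|k-l|\le nh\}. \tag{5.3}$$
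Given the data, the vectors $\mathcal K_kg_kD_k$ are independent, centered and moment-equivalent with constant $|G|$. Their covariances sum to $\Sigma^*=\Sigma(\mathcal AQ)$. The squared norms of these covariances sum to at most
$$\frac C{n^2h}\sum_k|D_k|^4. \tag{5.4}$$

**Proof of Theorem 2.1.** Quantity (5.4) is at most $C(nh)^{-1}\|Q\|_{L^2}^2=o_P(1)$. We show that
$$\|\Sigma^*\|_{\rm op}\to0\quad\text{and}\quad2\|\Sigma^*\|^2\to\tau^{*2}\quad\text{in probability}. \tag{5.5}$$
Lemma 5.4 and Lyapunov's theorem, applied along almost surely convergent subsequences, then give the result. All estimates below are pathwise, so $h$ may depend on the data.

Put
$$\vartheta=\frac1{n\sqrt h}\max_{y\in\mathbb R}\sum_{l\in\mathbb Z:\,|l-y|\le2nh}|D_l|^2 .$$
If $N\le nh$, each of these sums is at most $Cn\int_B\operatorname{tr}\bar Q_N$ for an arc $B$ of length at most $Ch$. By the Cauchy–Schwarz inequality,
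$$\vartheta\le C\|\bar Q_N-M\|_{L^2}+C\sup_{|B|\le Ch}\|M\mathbf 1_B\|_{L^2} .$$
Since $M\in L^2$, Lemma 5.2 gives $\vartheta=o_P(1)$. For any $\mathbb H$-valued function $y$,
$$\langle y,\Sigma^*y\rangle\le\frac C{n\sqrt h}\sum_k|D_k|^2\int_{|\omega-\omega_k|\le\pi h}|y|^2\le C\vartheta\|y\|_{L^2}^2 .$$
This proves the first part of (5.5).

If $nh<k,l<n/2-nh$, then $\mathcal K_k^T\mathcal K_l$ is $2(n\sqrt h)^{-1}L(\omega_{k-l}/h)$ times the identity. Every other nonzero term of (5.3) has both indices within $2nh$ of $0$, or both within $2nh$ of $n/2$. For $x=\mathcal AQ$, those terms contribute $O(\vartheta^2)$. Since $\langle x_{-k},x_{-l}\rangle=\langle x_k,x_l\rangle$, we obtain
$$2\|\Sigma^*\|^2=\langle x,\mathcal Wx\rangle_{L^2}+O(\vartheta^2),\qquad \mathcal W=\sum_{j\in\mathbb Z}w_jS^j,\quad w_j=\frac2{\pi nh}L(\omega_j/h)^2 .$$
The function $L$ is continuous with compact support. Hence $\sum_jw_j\to B_K$ and $\sum_j|w_{j+1}-w_j|\to0$ as $nh\to\infty$.

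For fixed $N$, replacing $x$ by $\mathcal A\bar Q_N$ changes $\langle x,\mathcal Wx\rangle$ by at most $N\sum_j|w_{j+1}-w_j|\,\|Q\|_{L^2}^2=o_P(1)$. Since $\mathcal W$ is bounded, (5.2) allows us to replace $\mathcal A\bar Q_N$ by $\mathcal AM$. Finally, $\mathcal W$ involves only translations by at most $2\pi h$. So $\mathcal W\mathcal AM\to B_K\mathcal AM$ in $L^2$, which proves (5.5). ∎

**Proof of Remark 2.1.** By Wick's formula, $\mathbf C_{rs}=E\operatorname{vec}(Z_rZ_r^H)\operatorname{vec}(Z_sZ_s^H)^H$. Let $\mathbf H$ be the $q\times q$ centering matrix, acting on block indices. After complexification, $M=\mathbf H\mathbf C\mathbf H$. Averaging over permutations replaces the diagonal blocks of $\mathbf C$ by $\mathbf C_{\rm d}$ and the others by $\mathbf C_{\rm o}$. Thus $\mathcal AM=\mathbf H\otimes(\mathbf C_{\rm d}-\mathbf C_{\rm o})$, and $\|\mathbf H\|^2=q-1$. ∎

### 5.2. Proofs of Section 3

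**Proof of Proposition 3.1.** We have $|D|_2\le C|J|_4^2=O_P(1)$. In case (a) this follows from Lemma 5.1 with $r=4$. Since $T_n^*\ge0$, Markov's inequality gives
$$c_n^*\le m_n/\alpha\le Ch^{-1/2}|D|_2^2=h^{-1/2}O_P(1). \tag{5.6}$$

Write $T_n=n\sqrt h\int|\hat\Delta|^2$, where $\hat\Delta(\omega)=(nh)^{-1}\sum_kK((\omega-\omega_k)/h)D_k$. Under $H_1$, the diagonal blocks of some $\boldsymbol\Gamma(u)$ are not all equal. Only $O(nh)$ of the kernels reach the ends of $[-\pi,\pi]$, so
$$\int\hat\Delta(\omega)e^{\mathrm iu\omega}d\omega=\frac{2\pi}n\sum_kD_ke^{\mathrm iu\omega_k}+O(\sqrt h)\,|D|_2 .$$
The first term consists of the diagonal blocks of the circular sample autocovariance at lag $u$, minus their mean. It has a nonzero limit in probability, by the ergodic theorem in case (a) and by Chebyshev's inequality in case (b). Hence $P(T_n\ge cn\sqrt h)\to1$. The claim follows from (5.6) and $nh\to\infty$. ∎

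**Proof of Theorem 3.1.** Write $\sigma=\sigma_n$, $\Lambda=\Lambda_n$ and $\eta=\Lambda^2/(n\sqrt h)$. Then (3.2) says that $\eta=o(\sigma)$. Partition $\mathcal I$ into intervals $B$ with between $nh$ and $4nh$ elements. For a nonnegative sequence $x$, put
$$[x]=\frac1{n\sqrt h}\Big(\sum_B\Big(\sum_{k\in B}x_k\Big)^2\Big)^{1/2}.$$
This functional is monotone and subadditive. The Cauchy–Schwarz inequality gives
$$\frac cn\sum_kx_k\le[x]\le\frac1{n\sqrt h}\sum_kx_k,\qquad[\sqrt{xy}]^2\le[x][y],\qquad\frac1{n^2h}\sum_{|k-l|\le nh}x_ky_l\le C[x][y]. \tag{5.7}$$
The last bound also holds with $|k-l|$ taken modulo $n$. Splitting each $B$ into a bounded number of pieces gives, for fixed $c_0>0$,
$$\frac1{n^2h}\sum_{|k-l|\le c_0nh}x_kx_l\ge c[x]^2. \tag{5.8}$$
In particular, $[\phi^2]\asymp\sigma$. By (5.3), $\|\Sigma(x)\|\le C[\,\|x_{|k|}\|\,]$.

Put $M_k=\mathcal M(\mathbf f_k)$ and $\Sigma_n=\Sigma((M_k))$, so that $\|\Sigma_n\|\le C\sigma$. For the sign scheme, $\mathcal AM_k=M_k$. The same holds in the stated cases of the permutation scheme, because Fejér means preserve equalities between blocks. We approximate the laws of both $U_n$ and $U_n^*$ by $\chi(\Sigma_n)$.

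*Step 1: Circular approximation.* Write $J_k=\sum_s\mathbf b_{ks}e_s$ with $\mathbf b_{ks}=(2\pi n)^{-1/2}\sum_{t=1}^n\boldsymbol\Psi_{t-s}e^{-\mathrm it\omega_k}$. Put
$$\psi_k=\sum_{|j|<n/2}\boldsymbol\Psi_je^{-\mathrm ij\omega_k},\qquad\mathbf b_{ks}^\circ=\frac{\psi_ke^{-\mathrm is\omega_k}}{\sqrt{2\pi n}}\mathbf 1\{1\le s\le n\},\qquad J_k^\circ=\sum_s\mathbf b^\circ_{ks}e_s,$$
and $\mathbf f_k^\circ=\psi_k\psi_k^H/(2\pi)$. Then $J^\circ$ is the Fourier transform of $X_t^\circ=\sum_{|j|<n/2}\boldsymbol\Psi_je_{t-j}$, with $t-j$ reduced modulo $n$ to $\{1,\dots,n\}$. The $j$th terms of $X_t$ and $X_t^\circ$ differ for at most $\min(2|j|,n)$ values of $t$. Parseval's identity therefore gives the first of the bounds
$$\sum_{k,s}\|\mathbf b_{ks}-\mathbf b^\circ_{ks}\|^2\le C\Lambda,\qquad\|\psi_k\|^2\le\Lambda,\qquad\|\mathbf b_{ks}\|^2+\|\mathbf b_{ks}^\circ\|^2\le C\Lambda/n. \tag{5.9}$$
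The other two follow from the triangle inequality, with Cauchy–Schwarz for the at most $n$ terms with $|t-s|\ge n$.

Let $b=(b_{ks})$ and $b'$ be scalar arrays, each formed from one fixed entry of $\mathbf b_{ks}$ or of its conjugate. Let $b^\circ$ and $b'^\circ$ be their circular versions. The Fourier matrix is unitary. So $\|b^\circ\|_{\rm op}^2\le\Lambda$, and $(b^\circ b'^{\circ T})_{kl}=0$ for $|k|\ne|l|$. With (5.9), this gives
$$\|b\|_{\rm op}^2\le C\Lambda,\qquad\|bb'^T-b^\circ b'^{\circ T}\|\le C\Lambda,\qquad\sum_{|k|\ne|l|}|(bb'^T)_{kl}|^2\le C\Lambda^2. \tag{5.10}$$
In particular, $\sum_k\|\mathbf f_k-\mathbf f_k^\circ\|^2\le C\Lambda^2$. By (5.7), for every fixed homogeneous quadratic map $\mathcal R$,
$$[\,\|\psi\|^4]\le C\sigma,\qquad[\,\|\mathcal R(\mathbf f_k)-\mathcal R(\mathbf f_k^\circ)\|\,]\le C\sqrt{\eta\sigma}. \tag{5.11}$$

Define $\beta_k(b)=\sum_l|(bb^H)_{kl}|^2$ and $\mu_k=n\sum_s(\|\mathbf b_{ks}\|^4+\|\mathbf b_{ks}^\circ\|^4)$. By (5.9) and (5.10), each of $\beta_k(b)$, $\beta_k(b^\circ)$ and $\mu_k$ is at most $C\|\psi_k\|^4$ plus a sequence with sum $O(\Lambda^2)$. Also $\sum_k\beta_k(b-b^\circ)\le\|b-b^\circ\|^4$. Hence
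$$[\beta(b)]+[\beta(b^\circ)]+[\mu]\le C\sigma,\qquad[\beta(b-b^\circ)]\le C\eta. \tag{5.12}$$

We also need
$$\frac1{n^2h}\sum_k\|\psi_k\|^8=o(\sigma^2). \tag{5.13}$$
Parseval's identity gives $\sum_k\|\psi_{k+v}-\psi_k\|^2\le Cv\Lambda$ for $v\ge1$. Moreover,
$$\|\psi_k\|^8\le16\|\psi_k\|^4\|\psi_{k+v}\|^4+256\|\psi_{k+v}-\psi_k\|^8 .$$
Average this over $v=1,\dots,N$, where $N\le nh$. By (5.7), the left side of (5.13) is at most $C\sigma^2/N+CN^4\eta^2$. Letting $n\to\infty$ and then $N\to\infty$ proves (5.13).

*Step 2: Reduction to a multilinear form.* Put $a'_{kl}=a_{kl}\mathbf 1\{|k|\ne|l|\}$. Under $H_0$, $ED_k=0$. So $U_n$ is a fixed finite linear combination of sums
$$\sum_{k,l}a'_{kl}\,(y_k^1y_k^2-Ey_k^1y_k^2)(y_l^3y_l^4-Ey_l^3y_l^4),\qquad y_k^i=\sum_sb^i_{ks}e_s^i. \tag{5.14}$$
Here $e_s^i$ is a coordinate of $e_s$, the arrays $b^1,b^3$ are entries of $\mathbf b$, and $b^2,b^4$ are entries of its conjugate. Put
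$$c_{stuv}=\sum_{k,l}a'_{kl}b^1_{ks}b^2_{kt}b^3_{lu}b^4_{lv},\qquad V(c)=\sum_{s,t,u,v\text{ distinct}}c_{stuv}e_s^1e_t^2e_u^3e_v^4 .$$
We claim that (5.14) differs from $V(c)$ by $o(\sigma)$ in $L^1$.

For any numbers $z_k$, expanding the square and using $2|z_kz_l|\le|z_k|^2+|z_l|^2$ gives
$$\sum_{s,t}\Big|\sum_kz_kb_{ks}^1b_{kt}^2\Big|^2\le\sum_k|z_k|^2\sqrt{\beta_k(b^1)\beta_k(b^2)}. \tag{5.15}$$
This holds for arbitrary square-summable arrays. Split the first bracket of (5.14) as $O_k+R_k$, where
$$O_k=\sum_{s\ne t}b_{ks}^1b_{kt}^2e_s^1e_t^2,\qquad R_k=\sum_sb_{ks}^1b_{ks}^2(e_s^1e_s^2-Ee_s^1e_s^2).$$
Split the second bracket in the same way as $O_l'+R_l'$.

Since $E|R_k|^2+E|R_k'|^2\le C\mu_k/n$, we get $E|\sum a'_{kl}R_kR_l'|\le C\sqrt h\,\sigma$ from (5.1), (5.7) and (5.12).

For the mixed term, let $R_k^\circ$ be defined as $R_k$ but with circular arrays. Then $R_k^\circ=z_k\bar w$, where $z_k$ is deterministic, $|z_k|\le\|\psi_k\|^2$, and $\bar w$ is a centered sample mean with variance $O(1/n)$. Put $\beta_l'=\sqrt{\beta_l(b^3)\beta_l(b^4)}$. By (5.15),
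$$E\Big|\sum_{k,l}a'_{kl}z_kO_l'\Big|^2\le Cnh\sum_{k,l}a_{kl}^2\|\psi_k\|^4\beta_l'\le Cnh\,\sigma^2 .$$
So $R^\circ$ contributes $O(\sqrt h\,\sigma)$ in $L^1$. Further, by (5.9) and (5.15),
$$\sum_kE|R_k-R_k^\circ|^2\le\frac{C\Lambda^2}n,\qquad\sum_kE\Big|\sum_la'_{kl}O_l'\Big|^2\le C\sum_{k,l}a_{kl}^2\beta_l'\le C\sigma .$$
So $R-R^\circ$ contributes $O((\sqrt h\,\eta\sigma)^{1/2})$. The other mixed term is handled in the same way.

It remains to bound the terms of $\sum a'_{kl}O_kO_l'$ with repeated indices. Up to relabeling, either only $t=u$, or both $t=u$ and $s=v$. Write $e_t^2e_t^3=\nu+w_t$ and $e_s^1e_s^4=\nu'+w_s'$, where $\nu,\nu'$ are constants and $w_t,w_s'$ are centered and square integrable. The two sums are
$$\sum_{s,t,v\text{ distinct}}c_{sttv}\,e_s^1(\nu+w_t)e_v^4\qquad\text{and}\qquad\sum_{s\ne t}c_{stts}(\nu+w_t)(\nu'+w_s').$$
Products of centered factors with different index sets are orthogonal. So the $L^2$-norms of both sums are at most $C(A_1+A_2+A_2'+A_3+A_4)$, where, by (5.1), (5.10) and (5.12),
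$$\begin{aligned}
A_1^2&=\sum_{s,t,v}|c_{sttv}|^2\le C\Lambda^2\sum_{k,l}a_{kl}^2\frac{\mu_k+\mu_l}n\le C\sqrt h\,\eta\sigma,\\
A_2^2&=\sum_{s,v}\Big|\sum_tc_{sttv}\Big|^2\le C\Lambda^2\sum_{k,l}a_{kl}'^2\,|(b^2b^{3T})_{kl}|^2\le C\eta^2,\\
A_3&=\Big|\sum_{s,t}c_{stts}\Big|\le\sum_{k,l}a'_{kl}\,|(b^1b^{4T})_{kl}(b^2b^{3T})_{kl}|\le C\eta,\\
A_4&=\sum_s|c_{ssss}|\le\sum_{k,l}a_{kl}\frac{\mu_k+\mu_l}n\le C\sqrt h\,\sigma .
\end{aligned}$$
The first two lines use $\|b^{1T}Yb^4\|\le C\Lambda\|Y\|$ for any matrix $Y$. The quantity $A_2'$ is defined as $A_2$ with the outer indices contracted, and has the same bound. All these terms are $o(\sigma)$, which proves the claim. The argument applies equally when all arrays are circular.

*Step 3: The law of $U_n$.* Applying (5.15) twice and then (5.7) gives
$$E|V(c)|^2\le C\sum_{s,t,u,v}|c_{stuv}|^2\le C\prod_{i=1}^4[\beta(b^i)]^{1/2}.$$
Replace the arrays by their circular versions one at a time. By (5.12), the total change is $O(\sigma^{3/4}\eta^{1/4})$ in $L^2$. Thus $U_n=V^\circ(e_1,\dots,e_n)+o_P(\sigma)$, where $V^\circ$ is a real multilinear form of degree four with variance $O(\sigma^2)$.

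The form $V^\circ$ is invariant under cyclic shifts. So all its influences are equal, and hence $O(\sigma^2/n)$. By Lemma 5.3, applied to $V^\circ/\sigma$, we may take the $e_s$ to be Gaussian. Step 2 for circular arrays then gives
$$V^\circ=\sum_{k,l\ge0,\ k\ne l}\langle\mathcal K_k\tilde D_k,\mathcal K_l\tilde D_l\rangle+o_P(\sigma),\qquad\tilde D_k=D(J_k^\circ)-ED(J_k^\circ).$$
For Gaussian innovations, the $\tilde D_k$ with $k\ge0$ are independent. They are moment-equivalent, because they are centered Gaussian quadratic forms. By (5.11) and (5.13), Lemma 5.4 applies to $\sigma^{-1/2}\mathcal K_k\tilde D_k$.

For $0<k<n/2$, $\operatorname{Cov}\tilde D_k=\mathcal R(\mathbf f_k^\circ)$, where $\mathcal R(\mathbf f)=\operatorname{Cov}D(Z)$ is quadratic in $\mathbf f$. Under $H_0$, $\mathcal R(\mathbf f_k)=M_k$. The indices $0$ and $n/2$ contribute $O(\eta)$ to $\Sigma(\cdot)$. So (5.11) gives $\|\Sigma(\operatorname{Cov}\tilde D)-\Sigma_n\|=o(\sigma)$. Hence the Lévy distance between the law of $U_n/\sigma$ and $\chi(\Sigma_n/\sigma)$ tends to zero.

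*Step 4: The conditional law of $U_n^*$.* We return to the original innovations and put $D_k^\circ=D(J_k^\circ)$. Linear forms in the $e_s$ have equivalent $L^4$- and $L^2$-norms. Hence (5.9) gives
$$\sum_kE|D_k-D_k^\circ|^2\le C\sum_kE|J_k-J_k^\circ|^2\,E(|J_k|^2+|J_k^\circ|^2)\le C\Lambda^2 .$$
It follows that $[\,|D-D^\circ|^2]=O_P(\eta)$.

Let $\check J_k$ be the Fourier transform of $e_s\mathbf 1\{|e_s|\le n^{1/4}\}$, $1\le s\le n$, and put $\check D_k=D(\psi_k\check J_k)$. Then $P(\check D_k=D_k^\circ\text{ for all }k)\to1$. The truncated variables have mean $O(n^{-3/4})$. By Rosenthal's inequality, every moment of $\check J_k$ is bounded uniformly in $k$ and $n$. Hence $[\,|\check D|^2]=O_P(\sigma)$. Using (5.7) and (5.13), we obtain
$$[\,\|Q-\check D\otimes\check D\|\,]=O_P(\sqrt{\eta\sigma}),\qquad\frac1{n^2h}\sum_k|D_k|^4=o_P(\sigma^2). \tag{5.16}$$

Along any sequence of pairs $0<k<l<n/2$, Lindeberg's theorem shows that $(\check J_k,\check J_l)$ converges to two independent circular normal vectors with covariance $(2\pi)^{-1}$ times the identity. Each joint moment therefore converges uniformly over these pairs. Put
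$$z_k=\mathcal A\big(\check D_k\otimes\check D_k-\mathcal M(\mathbf f_k^\circ)\big).$$
Its entries are polynomials of degree at most four in $\check J_k$ and its conjugate. Their coefficients are $O(\|\psi_k\|^4)$, and they have mean zero under the limit law. Thus $\|E\,z_k\otimes z_l\|\le C\|\psi_k\|^4\|\psi_l\|^4$ for all $k,l$. Uniformly over $0<k<l<n/2$, the constant $C$ can be replaced by $o(1)$. By (5.3) and (5.13),
$$E\|\Sigma(z)\|^2\le o(\sigma^2)+\frac C{n^2h}\sum_k\|\psi_k\|^8+C\eta\sigma=o(\sigma^2).$$
Together with (5.11), (5.16) and $\mathcal AM_k=M_k$, this gives
$$\|\Sigma^*-\Sigma_n\|=o_P(\sigma). \tag{5.17}$$
By (5.4), (5.16) and Lemma 5.4, the Lévy distance between the conditional law of $U_n^*/\sigma$ and $\chi(\Sigma_n/\sigma)$ tends to zero in probability.

*Step 5: Nondegeneracy.* We show that $\|\Sigma_n\|\ge c\sigma$ for large $n$.

In case (i), $\sigma\le C|\phi|_4^2\le C(E|J|_8^2)^2=O(1)$ by Lemma 5.1. Comparing (5.17) with (5.5) for the sign scheme gives $2\|\Sigma_n\|^2\to\tau_0^2$ and $\|\Sigma_n\|_{\rm op}\to0$. This proves the lower bound. With Step 3, it also gives the normal limit of $U_n$.

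In case (ii), let $\xi\in\mathbb H$ be the unit vector proportional to $(\mathrm{Id},-\mathrm{Id},0,\dots,0)$. The matrix inequality in (ii) is preserved by Fejér means. For the blocks $\mathbf F_{rs,k}$ of $\mathbf f_k$, it implies $\|\mathbf F_{12,k}\|\le\rho\|\mathbf F_{11,k}\|$. Hence
$$\langle\xi,M_k\xi\rangle=p^{-1}\big(\|\mathbf F_{11,k}\|^2-\|\mathbf F_{12,k}\|^2\big)\ge c\phi_k^2 .$$
Compress $\Sigma_n$ to functions with values in $\mathbb R\xi$. Since $\bar\xi=\xi$ and $a_{kl}\ge0$, this gives $\|\Sigma_n\|^2\ge c\sum_{k,l}a_{kl}^2\phi_k^2\phi_l^2$. At least one half of each kernel lies in $[-\pi,\pi]$, and translation is continuous in $L^2$. So, for some $c_0>0$,
$$a_{kl}\ge c/(n\sqrt h)\qquad\text{if }|k-l|\le c_0nh. \tag{5.18}$$
The lower bound now follows from (5.8).

*Step 6: Conclusion.* The laws $\chi(\Sigma_n/\sigma)$ are tight. Each limit point is the law of $aZ_0+\sum_i\lambda_i(Z_i^2-1)$ with positive variance, and so is continuous. By Pólya's theorem along subsequences, the approximations of Steps 3 and 4 hold in Kolmogorov distance. This proves (3.3).

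Let $F_n$ be the continuous distribution function of $\chi(\Sigma_n)$. Then $F_n(c_n^*-m_n)\to1-\alpha$ in probability, and $F_n(U_n)$ is asymptotically uniform. Hence $E\varphi_n^*\to\alpha$. ∎

**Proof of Corollary 3.1.** By (5.7), $\sigma_n\ge cn^{-1}\sum_k\phi_k^2\ge c(\operatorname{tr}\boldsymbol\Gamma(0))^2>0$. Since $\sqrt n=o(n\sqrt h)$, the bound $\Lambda_n=O(n^{1/4})$ implies (3.2). If $\|\boldsymbol\Psi_j\|=O(|j|^{\delta-1})$ with $0<\delta<1/2$, then $\Lambda_n=O(n^{2\delta})$. This proves (a).

The Fejér kernel has mass at least $c$ on $[-1/n,1/n]$. So in (b), $\phi_k\ge c(|\omega_k-\lambda_0|+1/n)^{-2\delta}$ near $\lambda_0$, and
$$n\sqrt h\,\sigma_n\ge cn^{4\delta}\sum_{1\le j\le nh/2}j^{-4\delta}.$$
The sum diverges because $\delta\le1/4$, while $\Lambda_n^2=O(n^{4\delta})$. ∎

**Proof of Theorem 3.2.** In both cases, $U_n\to\mathcal N(0,\tau_0^2)$ in law. For linear processes, this is part of Theorem 3.1. Under the conditions of [8], Theorem 2.1 of that paper gives this limit for $T_n-h^{-1/2}\mu_0$, with a constant $\mu_0$. Its Theorems 6.1 and 6.2 and Remark 3.1 give $m_n=h^{-1/2}\mu_0+o_P(1)$.

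Since $M$ is nonnegative and $\operatorname{tr}\mathcal AM=\operatorname{tr}M$, we have $\tau^*>0$. Our Theorem 2.1 yields $c_n^*-m_n\to u_{1-\alpha}\tau^*$ in probability, and hence the stated limit. The map $\mathcal A$ is an orthogonal projection on the space of operators. Therefore
$$\tau_0^2-\tau^{*2}=B_K\int\|M-\mathcal AM\|^2\,d\omega\ge0 .$$
For the sign scheme, this difference is zero.

For the permutation scheme, the proof of Remark 2.1 shows that $M-\mathcal AM=\mathbf H\mathbf E\mathbf H$. Under $H_0$, $\mathbf E_{rr}=0$ and $\mathbf E_{rs}=\overline{\mathbf F_{rs}}\otimes\mathbf F_{rs}-\mathbf S$ for $r\ne s$, where $\mathbf S$ is the mean of these Kronecker products. Now $\mathbf H\mathbf E\mathbf H=0$ if and only if $\mathbf E_{rs}=\mathbf N_r+\mathbf N_s'$ for some matrices and all $r,s$. The zero diagonal forces $\mathbf N_s'=-\mathbf N_s$, which gives (3.4). Conversely, (3.4) forces $\mathbf S$ to be the mean, so it implies $\mathbf H\mathbf E\mathbf H=0$.

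For $p=1$, the left side of (3.4) is $|f_{rs}|^2$. It is symmetric in $r$ and $s$, so all $\mathbf N_r$ agree. Moreover,
$$\|\mathcal AM\|^2=\frac{(\operatorname{tr}M)^2}{q-1}\ge\frac{\|M\|^2}{q-1},$$
with equality when $M$ has rank one. This occurs if the first $q-1$ series are the same Gaussian white noise and the last is an independent copy. ∎

**Proof of Proposition 3.2.** (i) Theorem 3.1 applies, by Corollary 3.1(b) and condition (ii). The spectral density is of exact order $|\omega|^{-2\delta}$. Splitting its Fejér mean at $|\omega|=|\omega_k|/2$ gives $\phi_k\asymp(n/(1+|k|))^{2\delta}$. Since $1/8<\delta<1/4$, it follows that $\|\Sigma_n\|\asymp\sigma_n\asymp h^{1/2-4\delta}$.

Test $\Sigma_n$ on the normalized indicator of $[-3\pi h,3\pi h]$ times the vector $\xi$ of Step 5. This gives
$$\|\Sigma_n\|_{\rm op}\ge\frac c{n\sqrt h}\sum_{0\le k\le nh}\phi_k^2\ge c\|\Sigma_n\| .$$
So the laws $\chi(\Sigma_n/\|\Sigma_n\|)$ have variance 2, bounded fourth moments, and third moments $8\operatorname{tr}\Sigma_n^3/\|\Sigma_n\|^3\ge c$. Every limit point is nondegenerate and non-normal. The claim follows from Step 6 and the convergence of types theorem.

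(ii) Let $\gamma(u)\sim cu^{2\delta-1}$ be the autocovariance of one series, and let $r_{kl}=EJ_{k,1}\overline{J_{l,1}}$. Put $s_n=n^{4\delta}/(n\sqrt h)$. By Wick's formula and Parseval's identity,
$$E\langle D_k,D_l\rangle=|r_{kl}|^2+|r_{k,-l}|^2,\qquad\sum_{k,l}|r_{kl}|^2=\frac1{4\pi^2}\sum_{s,t=1}^n\gamma(s-t)^2\le Cn^{4\delta}.$$
Hence $E|U_n|\le ET_n+Em_n\le Cs_n$. As $U_n$ is a Gaussian polynomial of degree four, also $EU_n^2\le Cs_n^2$. Likewise, $EU_n^{*2}\le C(n^2h)^{-1}(\sum_kr_{kk}^2)^2\le Cs_n^2$.

If (3.3) held, the unconditional laws of $U_n/s_n$ and $U_n^*/s_n$ would merge. Uniform integrability and $EU_n^*=0$ would then give $EU_n=o(s_n)$. However, summing geometric series gives
$$|r_{01}|=\frac{\big|\sum_{u=1}^{n-1}\gamma(u)\sin(u\omega_1)\big|}{\pi n\,|e^{\mathrm i\omega_1}-1|}\sim cn^{2\delta}\int_0^1x^{2\delta-1}\sin(2\pi x)\,dx .$$
The integral is positive because $x^{2\delta-1}$ is decreasing. By (5.18), $EU_n\ge a_{01}|r_{01}|^2\ge cs_n$, a contradiction.

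(iii) With $\hat\Delta$ as in the proof of Proposition 3.1, $\int\hat\Delta=(2\pi/n)\sum_kv_kD_k$, where $1/2\le v_k\le1$. Put $\hat v(u)=n^{-1}\sum_kv_ke^{-\mathrm iu\omega_k}$. Then
$$\sqrt2\,\Big|\int\hat\Delta\Big|=\Big|\frac1n\sum_{s,t=1}^n\hat v(s-t)(X_{s,1}X_{t,1}-X_{s,2}X_{t,2})\Big| .$$
Since $\sum_{s,t}|\hat v(s-t)|^2\le n$, the terms with $s\ne t$ contribute $O_P(n^{-1/2})$. Also $\hat v(0)\ge1/2$, and $n^{-2/r}\sum_t(X_{t,1}^2-X_{t,2}^2)$ converges to a nondegenerate symmetric stable law. Hence $T_n\ge\sqrt h\,n^{4/r-1}Y_n$ with $1/Y_n=O_P(1)$. Comparison with (5.6) completes the proof. ∎
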